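# The Stiffness Clusterpath: Convex Hierarchical Spectral Clustering with an Optimal Recovery Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a formulation of spectral clustering that is convex in the Gram matrix of the centroids and needs neither rounding nor a number of clusters. For all nonnegative weights, its clusters form a tree whose heights are Lipschitz in the weights. Call a set of points *separated* if the spectral gap of its own Laplacian exceeds the operator norm of the Laplacian of the edges that leave it. We prove that every separated set is exactly a node of the tree, whatever its size and whatever the rest of the graph. For rational inputs, this lists all separated sets in polynomial time. The threshold is optimal: if the gap need only exceed $\kappa$ times the norm, for a fixed rational $\kappa\in(1/2,1)$, it is NP-hard to decide whether a nontrivial such set exists.

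## 1. Introduction

Spectral clustering is usually justified by a perturbation argument (Ng et al., 2001; von Luxburg, 2007). Each cluster has a spectral gap $g$, the edges between clusters perturb the Laplacian by some operator norm $\beta$, and if $\beta\ll g$ then the first $k$ eigenvectors nearly span the cluster indicators. The resulting algorithm must know $k$, is unstable when eigenvalues are close, and ends with a non-convex rounding step.

Hocking et al. (2011) proposed the clusterpath, and a spectral version of it, in search of a method that is convex, stable and hierarchical and that finds clusters of any shape. Their sum-of-norms penalty is only known to have these properties in separate settings. With the Euclidean norm and identity weights the path is a tree (Chiquet et al., 2017), but its clusters lie in disjoint balls (Nguyen & Mamitsuka, 2021). Local weights can recover non-convex sets (Dunlap & Mourrat, 2022), but come with no guarantee of a tree. Weights with well separated scales reproduce a tree that is already encoded in them (Chi & Steinerberger, 2019).

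The strongest deterministic guarantee that we know for convex spectral clustering is due to Ling & Strohmer (2020). Suppose the whole graph is divided into $k$ parts of gap at least $g$, and each vertex has weight at most $d_{\rm out}$ to other parts, so that $\beta\le 2d_{\rm out}$. Given $k$, their semidefinite relaxation of the ratio cut returns the partition if $g>4d_{\rm out}$. Boedihardjo et al. (2021) showed that the partition minimizes the ratio cut as soon as $g\ge2d_{\rm out}$, but their guarantee for eigenvectors needs a ratio that grows with $\log n$ and with the imbalance of the parts. Under weaker, averaged bounds on the boundary, approximate recovery is known for partitions (Peng et al., 2015) and, with a logarithmic loss, for a single set (Zhu et al., 2013).

We show that $g>\beta$ suffices for exact recovery, one set at a time, with no assumption on the remaining vertices. A single convex path finds all such sets at all scales, and the constant 1 is the boundary of polynomial-time solvability unless P = NP.

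### 1.1. Motivation by replacing a trace with an eigenvalue

Let $w_{ij}=w_{ji}\ge0$ be weights on $V=\{1,\dots,n\}$, let $b_{ij}=e_i-e_j$, and let $L=\sum_{i<j}w_{ij}b_{ij}b_{ij}^T$ be the Laplacian. For a matrix $\alpha$ with rows $\alpha_1,\dots,\alpha_n$, put

$$u_{ij}=\frac{\alpha_i-\alpha_j}{\|\alpha_i-\alpha_j\|}\ \text{ if }\alpha_i\ne\alpha_j,\qquad u_{ij}=0\ \text{ otherwise}.$$

The stiffness matrix of rigidity theory (see Jordán & Tanigawa, 2022) is

$$\Sigma(\alpha)=\sum_{i<j}w_{ij}\,b_{ij}b_{ij}^T\otimes u_{ij}u_{ij}^T .$$

Its trace is $2\sum_{i<j}w_{ij}1_{\alpha_i\ne\alpha_j}$. Hocking et al. start from a constraint on this count of unfused pairs and relax it to a sum of norms. We constrain the largest eigenvalue of $\Sigma(\alpha)$ instead.

To include normalized spectral clustering, fix masses $m_i>0$ and write $M=\operatorname{diag}(m_i)$ and $\|v\|_m^2=\sum_i m_i\|v_i\|^2$. The usual choices are unit masses and degrees. Our penalty is

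$$\Omega(\alpha)=\max_{\|v\|_m\le1}\ \sum_{i<j}w_{ij}\langle u_{ij},v_i-v_j\rangle^2, \tag{1}$$

where $v$ has the same shape as $\alpha$. For unit masses this is the largest eigenvalue of $\Sigma(\alpha)$. The *stiffness clusterpath* is the family of solutions, for $t\ge0$, of

$$\min_{\alpha\in\mathbb R^{n\times n}}\ \tfrac12\|\alpha-X\|_F^2\quad\text{subject to}\quad\Omega(\alpha)\le t. \tag{2}$$

Here $X=e^{-\nu L}$ with $\nu>0$. For a connected graph, its rows are an isometric copy of the soft-thresholded spectral representation of Hocking et al. We use only that $X$ is invertible, a property that hard thresholding would destroy. The *clusters at level $t$* are the classes of equal rows in the solution.

### 1.2. The geometry of separated sets

Think of the centroids as masses joined by springs of stiffness $w_{ij}$, where a spring disappears when its ends fuse. Then $\Omega$ is the squared frequency of the fastest vibration. Two spectral quantities control when fusion happens.

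For a Laplacian $L'$ with degrees $d'_i$, let $\|L'\|_m=\max_{f\ne0}f^TL'f/\|f\|_m^2$. Coordinate vectors and the inequality $(x-y)^2\le2x^2+2y^2$ give

$$\max_i d'_i/m_i\ \le\ \|L'\|_m\ \le\ 2\max_i d'_i/m_i. \tag{3}$$

For $C\subseteq V$, let $L_C$ be the Laplacian of the graph induced on $C$, and $L_{\partial C}$ the Laplacian of the edges with exactly one end in $C$. The *gap* and the *boundary norm* of $C$ are

$$g(C)=\min_{f\text{ nonconstant on }C}\frac{f^TL_Cf}{\sum_{i\in C}m_i(f_i-\bar f)^2},\qquad \beta(C)=\|L_{\partial C}\|_m,$$

where $\bar f$ is the mass-weighted mean on $C$. Thus $g(C)$ is the second smallest eigenvalue of $M_C^{-1}L_C$. Singletons have $g=\infty$. We call $C$ *separated* if $g(C)>\beta(C)$.

Section 2 shows that (2) is convex and yields a stable tree that can be computed in polynomial time. Section 3 proves the recovery theorem and its optimality. Section 4 applies it to Gaussian weights and block models, and gives examples on which standard methods fail.

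## 2. Optimization

### 2.1. The problem is convex in the Gram matrix

**Lemma 1.** *The penalty $\Omega(\alpha)$ depends only on $G=\alpha\alpha^T$, and $\mathcal K_t=\{G\succeq0:\Omega\le t\}$ is a closed convex cone. Problem (2) has a unique solution $\alpha(t)$, whose Gram matrix solves the strictly convex problem*

$$\min_{G\in\mathcal K_t}\ \tfrac12\operatorname{tr}G-\operatorname{tr}(X^TGX)^{1/2}. \tag{4}$$

*Proof.* Projecting the rows of $v$ onto the row space of $\alpha$ preserves the sum in (1) and does not increase $\|v\|_m$. So we may take $v=A\alpha$ with $A\in\mathbb R^{n\times n}$. Hence $\Omega(\alpha)\le t$ if and only if

$$\sum_{i<j}w_{ij}\frac{(b_{ij}^TAGb_{ij})^2}{b_{ij}^TGb_{ij}}\ \le\ t\operatorname{tr}(MAGA^T)\quad\text{for all }A. \tag{5}$$

A vanishing denominator forces $Gb_{ij}=0$, and we read $0/0$ as $0$. With this convention $x^2/y$ is convex, lower semicontinuous and positively homogeneous. Each inequality in (5) therefore defines a closed convex cone.

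The square matrices with Gram matrix $G$ are $G^{1/2}Q$ with $Q$ orthogonal. Among them, $\operatorname{tr}(X^T\alpha)$ has maximum $\operatorname{tr}(X^TGX)^{1/2}$, attained exactly when $X^T\alpha=(X^TGX)^{1/2}$. This is the Procrustes formula for the Bures distance (Bhatia et al., 2019). It turns (2) into (4), and it determines $\alpha$ from $G$ because $X$ is invertible. The objective of (4) is coercive, and it is strictly convex because the trace of the square root is strictly concave. □

### 2.2. The path has no splits, for any weights

The square root has infinite slope at zero, so the solution fuses only the pairs that it has to.

**Lemma 2.** *We have $\alpha_i(t)=\alpha_j(t)$ if and only if every $\alpha$ with $\Omega(\alpha)\le t$, with any number of columns, has $\alpha_i=\alpha_j$.*

*Proof.* The "if" direction is immediate. Conversely, let $G$ solve (4), and suppose that $Gb_{ij}=0$ while $G'b_{ij}\neq0$ for some $G'\in\mathcal K_t$. If $G$ has rank $r$, then $G+G'$ has rank at least $r+1$.

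For $0<s\le1$, the matrix $G_s=G+sG'$ lies in $\mathcal K_t$ and satisfies $G_s\succeq G$ and $G_s\succeq s(G+G')$. So the $r$ largest eigenvalues of $X^TG_sX$ are at least those of $X^TGX$, and the next is at least $cs$ for a constant $c>0$. Passing from $G$ to $G_s$ changes (4) by at most $\frac s2\operatorname{tr}G'-\sqrt{cs}$. This is negative for small $s$, a contradiction. □

For $i\ne j$ define the *height*

$$H(i,j)=\inf\{\Omega(\alpha):\alpha_i\ne\alpha_j\}.$$

**Theorem 1.** *For all nonnegative weights and positive masses:*

1. *Clusters only merge as $t$ decreases, and they do not depend on $\nu$. Points $i,j$ are fused for $t<H(i,j)$ and unfused for $t>H(i,j)$.*
2. *For fixed masses, any two weight matrices satisfy*
$$|H_w(i,j)-H_{w'}(i,j)|\le 2\max_k\frac1{m_k}\sum_l|w_{kl}-w'_{kl}| .$$
*Moreover, $w'\le cw$ entrywise implies $H_{w'}\le cH_w$.*

*Proof.* The feasible sets shrink as $t$ decreases and do not involve $X$, so Lemma 2 gives part 1.

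For fixed $\alpha$, (1) is a maximum of linear functions of $w$ with nonnegative coefficients. It is therefore monotone, homogeneous and subadditive in $w$. Also $\Omega(\alpha)\le\|L\|_m$, since $\|u_{ij}\|\le1$. Thus $\Omega_{w'}\le\Omega_w+\Omega_{|w-w'|}$, and (3) bounds the last term. Taking infima over $\alpha$ gives part 2. □

No eigengap is assumed here. The stability concerns the dendrogram, as in Carlsson & Mémoli (2010). The centroids themselves can jump as $t$ varies.

### 2.3. A polynomial-time algorithm for the heights

Convexity alone does not let us compute $H$, because nearly optimal configurations might involve extremely different length scales. We first show that polynomially many bits suffice.

Rescale $m$ and $w$ so that all $m_i\ge1$ and $\|L\|_m\le1$. This multiplies the heights by a known factor and puts them in $[0,1]$. Let $\Omega_\theta$ be (1) with $u_{ij}$ replaced by

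$$u^\theta_{ij}=(\alpha_i-\alpha_j)\big/\sqrt{\|\alpha_i-\alpha_j\|^2+\theta^2}.$$

It too depends only on $G$, and $\Omega_\theta\le\Omega$. For $0<\zeta\le1/4$ set

$$\theta=\zeta^{n^2},\quad \sigma=\zeta\theta,\quad K=n/\zeta,\quad R=2n^2K^n,$$

$$\mathcal B=\{G:\ \sigma^2I\preceq G\preceq2R^2I,\ \ b_{12}^TGb_{12}\ge1\},\qquad H'=\min_{G\in\mathcal B}\Omega_\theta .$$

**Lemma 3.** $\big|\sqrt{H'}-\sqrt{H(1,2)}\big|\le5\zeta$.

*Proof.* As a function of the family $(u_{ij})$, the square root of (1) is a seminorm bounded by $\max\|u_{ij}\|$. So moving each $u_{ij}$ by at most $\delta$ changes it by at most $\delta$. Setting some $u_{ij}$ to zero cannot increase it. We also use
$$\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|.$$

*Upper bound on $H'$.* Let $\alpha_1\neq\alpha_2$. Take a minimum spanning tree of the distinct rows of $\alpha$, with edge lengths $\ell_1\le\ell_2\le\cdots$. Build $\alpha'$ by placing one vertex at the origin, keeping the directions of the tree edges, and giving them lengths

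$$\ell'_1=2,\qquad \ell'_{k+1}=\ell'_k\min(\ell_{k+1}/\ell_k,\,K).$$

Equal rows stay equal. For distinct rows $i,j$, let $k$ be the largest index on their tree path, and let $s=\ell'_k/\ell_k$. Minimality of the tree gives $\ell_k\le\|\alpha_i-\alpha_j\|$.

Consider an edge $l$ of the path. If no ratio between indices $l$ and $k$ was truncated, then $\ell'_l=s\ell_l$. Otherwise both $\ell'_l$ and $s\ell_l$ lie in $[0,\ell'_k/K]$. Hence

$$\|(\alpha'_i-\alpha'_j)-s(\alpha_i-\alpha_j)\|\le n\ell'_k/K\le\zeta s\|\alpha_i-\alpha_j\| .$$

It follows that each $u_{ij}$ moves by at most $2\zeta$, and that $\|\alpha'_1-\alpha'_2\|\ge2(1-\zeta)\ge1$. Also $\|\alpha'\|_F\le R$.

Now append the columns $\sigma I$ to $\alpha'$. The resulting Gram matrix lies in $\mathcal B$. The map $x\mapsto x/\sqrt{\|x\|^2+\theta^2}$ is $1/\theta$-Lipschitz, so this moves each $u^\theta_{ij}$ by at most $\sqrt2\,\zeta$. Thus $\sqrt{H'}\le\sqrt{\Omega(\alpha)}+4\zeta$.

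*Lower bound on $H'$.* Let $\alpha\alpha^T\in\mathcal B$. There are fewer than $n^2$ pairwise distances, so for some $r=\zeta^k$ with $0\le k<n^2$, none lies in $[\zeta r,r)$. Since $2\zeta<1$, being at distance less than $r$ is an equivalence relation. It separates 1 from 2.

Obtain $\alpha'$ by moving each class to one of its members. Within a class, $u'_{ij}=0$. Between classes, the difference $\alpha_i-\alpha_j$ has length at least $r$ and changes by at most $2\zeta r$. So $\|u'_{ij}-u_{ij}\|\le4\zeta$, while $\|u_{ij}-u_{ij}^\theta\|\le\theta/r\le\zeta$. Thus $\sqrt{H(1,2)}\le\sqrt{\Omega(\alpha')}\le\sqrt{\Omega_\theta(\alpha)}+5\zeta$. □

**Theorem 2.** *For rational $w$ and $m$, all heights can be computed within $\varepsilon$ in deterministic time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* Consider the pair $(1,2)$. For rational $t\in[0,1]$ define

$$F_t(G)=\max_{\|A\|_F=1}\Big[\sum_{i<j}w_{ij}\frac{(b_{ij}^TAGb_{ij})^2}{b_{ij}^TGb_{ij}+\theta^2}-t\operatorname{tr}(MAGA^T)\Big].$$

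As in Lemma 1, $F_t$ is convex, and $F_t(G)\le0$ exactly when $\Omega_\theta\le t$. On $\mathcal B$ the trace is at least $\sigma^2$. Therefore $\min_{\mathcal B}F_t>0$ if $t<H'$, and $\min_{\mathcal B}F_t\le-\zeta\sigma^2$ if $t\ge H'+\zeta$.

The value $F_t(G)$ is the largest eigenvalue of an explicit $n^2\times n^2$ matrix, so it can be evaluated to any precision in polynomial time. The body $\mathcal B$ has a polynomial-time membership test and contains the unit ball around $2I$. The logarithms of its diameter, of the Lipschitz constant of $F_t$ on it, and of $1/\sigma$ are polynomial in the input length and $\log(1/\zeta)$.

Under these conditions, the ellipsoid method finds $\min_{\mathcal B}F_t$ within $\zeta\sigma^2/3$ in polynomial time (Grötschel et al., 1988, Chapter 4). Bisection on $t$ then gives $H'$ within $2\zeta$, and Lemma 3 gives $H(1,2)$ within $12\zeta$. □

## 3. Exact spectral clustering at the perturbation threshold

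### 3.1. Every separated set is a cluster

The proof tests (1) with a motion that dilates one set and leaves all other points still. Applying a spectral gap to the vectors of a semidefinite program is a familiar step (Arora et al., 2008; Makarychev et al., 2012). Here the constraint is invariant under scaling, so this step forces exact fusion.

**Theorem 3.** *For all nonnegative weights and positive masses:*

1. *If $t<g(S)$, then $S$ lies in a single cluster at level $t$.*
2. *If $t\ge\beta(C)$, then $C$ is a union of clusters at level $t$.*
3. *The Laplacian $L'$ of the edges between any two distinct clusters at level $t$ satisfies $\|L'\|_m\le t$.*

*In particular, every separated set $C$ is exactly a cluster for all $t\in[\beta(C),g(C))$.*

*Proof.* Suppose $\alpha$ is not constant on $S$, and let $\bar\alpha$ be its mass-weighted mean on $S$. Take $v_i=\alpha_i-\bar\alpha$ for $i\in S$ and $v_i=0$ otherwise. For $i,j\in S$ we have $\langle u_{ij},v_i-v_j\rangle^2=\|\alpha_i-\alpha_j\|^2$, and all other terms of (1) are nonnegative. Applying the definition of the gap to each column gives

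$$\Omega(\alpha)\ \ge\ \frac{\sum_{i<j\in S}w_{ij}\|\alpha_i-\alpha_j\|^2}{\sum_{i\in S}m_i\|\alpha_i-\bar\alpha\|^2}\ \ge\ g(S).$$

This proves part 1.

For the one-column matrix $\alpha=1_C$, we have $u_{ij}=\pm1$ across the boundary of $C$ and $u_{ij}=0$ elsewhere. Hence $\Omega(1_C)=\beta(C)$. If $t\ge\beta(C)$, Lemma 2 shows that no point of $C$ is fused with a point outside it. This proves part 2.

All pairs between two given clusters have the same direction $u$, up to sign. Taking $v_i=f_iu$ in (1) gives $f^TL'f\le t\|f\|_m^2$, which is part 3. □

By Theorem 1, any two separated sets are therefore nested or disjoint. To list them, we need to know how much precision is enough.

For $|C|\ge2$, the number $g(C)-\beta(C)$ is an eigenvalue of the rational matrix $M_C^{-1}L_C\otimes I-I\otimes M^{-1}L_{\partial C}$. After clearing denominators, the product of its nonzero eigenvalues is a nonzero integer, and each eigenvalue is at most exponential in the input length. So there is an explicit $q$, polynomial in the input length, such that $g(C)-\beta(C)$ is either zero or at least $2^{-q}$ in absolute value.

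> **Algorithm 1** SEPARATED-SETS
>
> **Input:** rational weights $w$ and masses $m$.
> 1. Compute estimates $\hat H(i,j)$ of all heights within $2^{-q}/3$.
> 2. For each $i$, list $i$ first and then the other points $j$ by decreasing $\hat H(i,j)$.
> 3. **Return** those initial segments $C$ of these lists that have $g(C)>\beta(C)$.

**Corollary 1.** *Algorithm 1 returns exactly the nonempty separated sets, in polynomial time.*

*Proof.* Let $C$ be separated and $i\in C$. By Theorem 3, $H(i,j)\ge g(C)$ for $j\in C\setminus\{i\}$, and $H(i,j)\le\beta(C)$ for $j\notin C$. So $C$ is an initial segment of the list of $i$. There are $n^2$ segments, and each is tested by computing two eigenvalues within $2^{-q}/5$. □

For unit masses, a partition with $g>2d_{\rm out}$ is the level $t=2d_{\rm out}$ of the tree, by (3). So under the strict form of the condition of Boedihardjo et al., the optimal ratio cut is the level with $k$ clusters.

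### 3.2. The constant 1 is optimal

Call $C$ *$\kappa$-separated* if $2\le|C|<n$ and $g(C)>\kappa\beta(C)$. Take unit masses. In the complete graph with unit weights, every set of such a size has $g(C)=|C|$ and $\beta(C)=n$. For any fixed $\kappa<1$, this graph has exponentially many $\kappa$-separated sets, so no tree contains them all. In general it is hard to find even one.

**Theorem 4.** *Fix a rational $\kappa\in(1/2,1)$. It is NP-hard to decide whether a graph with nonnegative rational weights and unit masses has a $\kappa$-separated set.*

*Proof.* A *matching cut* of a connected graph $\Gamma$ is a partition of its vertex set $U$ into two nonempty sides, such that each vertex has at most one neighbor on the other side. Deciding whether one exists is NP-complete (Chvátal, 1984). We may assume that $N=|U|$ exceeds a constant depending on $\kappa$.

*Construction.* Put

$$\mu=1/\kappa,\quad \epsilon=\frac1{4N},\quad a=\mu-\epsilon-\frac{3\epsilon^2}{2\mu},\quad P=N^7,$$

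so that $1<a<2$. Fix $s\in U$. Give the edges of $\Gamma$ weight $\epsilon$. Add a star $Z$ on $P$ new vertices, with center $c$ and unit weights. Join every vertex of $Z$ to every vertex of $U$ with weight $a/P$. Finally, add 1 to the weight of the pair $cs$.

*The intended sets.* Let $C=Z\cup S$ with $s\in S\subsetneq U$. Delete from $L_C$ the edges of $\Gamma$ and the extra weight on $cs$. The remaining nonzero eigenvalues are among

$$a,\qquad a(P+|S|)/P,\qquad 1+a|S|/P,\qquad P+a|S|/P,$$

and zero is simple. Thus $g(C)\ge1$.

Let $B=a\operatorname{diag}(1_{U\setminus S})+\epsilon L^\Gamma_{\partial S}$, where $L^\Gamma_{\partial S}$ is the unweighted Laplacian of the cut edges of $\Gamma$. Then $L_{\partial C}$ differs from $B\oplus0$ by $O(\sqrt{N/P})=O(\epsilon^3)$ in operator norm. There are three cases.

- The cut is a matching. Then $B$ is block diagonal, and its top eigenvalue solves $(x-a-\epsilon)(x-\epsilon)=\epsilon^2$. It equals $a+\epsilon+\epsilon^2/a+O(\epsilon^3)$.
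- A vertex of $U\setminus S$ meets two cut edges. Then a diagonal entry of $B$ is at least $a+2\epsilon$.
- A vertex of $S$ meets two cut edges. Keeping only these two edges shows that $\|B\|$ is at least the larger root of $(x-a-\epsilon)(x-2\epsilon)=2\epsilon^2$. This root is $a+\epsilon+2\epsilon^2/a+O(\epsilon^3)$.

Substituting the value of $a$ gives

$$\begin{aligned}\beta(C)&\le\mu-\epsilon^2/(2\mu)+O(\epsilon^3)&&\text{for a matching cut},\\ \beta(C)&\ge\mu+\epsilon^2/(2\mu)-O(\epsilon^3)&&\text{otherwise.}\end{aligned}\tag{6}$$

If $\Gamma$ has a matching cut, let $S$ be the side containing $s$. Then $\kappa\beta(C)<1\le g(C)$, so $C$ is $\kappa$-separated.

*All other sets.* Conversely, let $C$ be any $\kappa$-separated set. Testing with a coordinate vector shows that $g(C)$ is at most twice the degree within $C$ of any of its vertices. Also, $\beta(C)$ is at least twice the weight of any boundary edge, and it satisfies (3). These facts exclude three cases.

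- If $C\cap Z=\emptyset$, then $g(C)\le2\epsilon N=1/2$ and $\beta(C)\ge a>1$.
- If $C$ contains a leaf of $Z$ but not $c$, then $g(C)\le4N/P$ and $\beta(C)\ge2$.
- If $C$ contains $c$ and at most one leaf, then $g(C)\le8$ and $\beta(C)\ge P-2$.

So $C$ contains $c$ and two leaves. The difference of their indicator vectors gives $g(C)\le1+aN/P$. Hence $\beta(C)<\mu+O(\epsilon^3)<2$, and no edge of weight at least 1 leaves $C$. Thus $C=Z\cup S$ with $s\in S\subsetneq U$, and (6) forces a matching cut. □

## 4. Results for specific models

### 4.1. Non-convex clusters with Gaussian weights

A long, thin cluster has a small gap. Theorem 3 can still recover it, because fusion passes through overlapping subsets.

**Corollary 2.** *Let $w_{ij}=\exp(-\gamma\|x_i-x_j\|^2)$ for points $x_i$ in any dimension, with unit masses. Let $C$ be a union of sets whose intersection graph is connected, each having at least $s$ points and diameter at most $\gamma^{-1/2}$. Suppose every point, inside or outside $C$, has total weight less than $s/(2e)$ across the boundary of $C$. Then $C$ is a cluster on the path.*

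*Proof.* Within each of the sets all weights are at least $1/e$, so its gap is at least $s/e$. By (3), $\beta(C)<s/e$. At $t=\beta(C)$, part 1 of Theorem 3 fuses each set, and hence all of $C$. Part 2 keeps every other point out. □

The condition does not involve the length or shape of $C$, and it allows interlocking half-moons and concentric rings. By contrast, if the data consist of two sets with the same mean, no weights make them the two clusters of the sum-of-norms path in the input space. Moving both centroids to the common mean would lower that objective.

### 4.2. Two planted communities

Consider two communities of size $n/2$, with independent edges of probability $a\log n/n$ inside them and $b\log n/n$ between them, for constants $a>b>0$. Exact recovery is impossible when $\sqrt a-\sqrt b<\sqrt2$, and is known to be possible above this threshold (Abbe et al., 2016). When $a>3b$, our deterministic condition reaches the threshold.

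**Corollary 3.** *Let $w$ be the adjacency matrix and $m$ the degrees. If $a>3b$ and $\sqrt a-\sqrt b>\sqrt2$, then with probability tending to 1 the clusters at level $t=1/2$ are the two communities.*

*Proof.* Let $\Delta_i$ be half the difference between the inner and outer degrees of $i$, and let $\Delta=\operatorname{diag}(\Delta_i)$. Chernoff's bound gives

$$\Pr(\Delta_i\le\eta\log n)\le n^{-(\sqrt a-\sqrt b)^2/2+\eta\log(a/b)+o(1)}.$$

So for a small $\eta>0$, with probability tending to 1, all $\Delta_i$ exceed $\eta\log n$. By Chebyshev's and Markov's inequalities, all but $o(n)$ of them equal $(1+o(1))(a-b)\log n/4$. The inner and outer adjacency matrices are within $O(\sqrt{\log n})$ of their expectations in operator norm (Lei & Rinaldo, 2015, Theorem 5.2).

For a community $C$ with adjacency matrix $A_C$, we have $L_C-M_C/2=\Delta_C-A_C$. This is positive definite on the vectors that sum to zero. The Courant–Fischer theorem gives $g(C)>1/2$.

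Next, $M/2-L_{\partial C}=\Delta+A_{\rm out}$. Let $y$ be the vector of $\pm1$ labels. By Cauchy–Schwarz, $yy^T\preceq(\sum_i\Delta_i^{-1})\Delta$. Therefore

$$\mathbb EA_{\rm out}\ \succeq\ -\frac{b\log n}{2n}\,yy^T\ \succeq\ -\Big(\frac{2b}{a-b}+o(1)\Big)\Delta .$$

Since $2b<a-b$, the matrix $\Delta+A_{\rm out}$ is positive definite for large $n$. Thus $\beta(C)<1/2$, and Theorem 3 applies. □

### 4.3. Comparison with ratio cuts and eigenvectors

The guarantee of Theorem 3 cannot be obtained by a better analysis of the ratio cut or of the second eigenvector. Recall that the ratio cut of a partition is $\sum_C w(C,V\setminus C)/|C|$.

**Proposition 1.** *With unit masses:*

1. *There is a graph partitioned into three separated sets that do not minimize the ratio cut among three-way partitions.*
2. *For every $\kappa>0$, there is a connected graph partitioned into two $\kappa$-separated sets that no threshold on the second eigenvector of $L$ recovers.*

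*Proof.* For part 1, take cliques $C_1,C_2,C_3$ of sizes $s^3,s,s^3$, with weights scaled so that each has gap $3/2$. Join one vertex $z\in C_1$ to every vertex of $C_2$ with weight $1/s$. Give every pair in $C_2\times C_3$ weight $1/s^3$.

The Laplacian of these added edges is within $O(s^{-1/2})$ of $\operatorname{diag}(1_{C_2\cup\{z\}})$, so all three sets are separated for large $s$. Their ratio cut is $1+1/s+O(s^{-2})$. Moving $z$ to $C_2$ lowers it to $1+1/(2s)+O(s^{-2})$.

For part 2, let $C_h=Q_h\cup T_h$ for $h=1,2$. Here $Q_h$ is a clique of size $N$ with weights $1/N$, and $T_h$ is a complete binary tree of depth $r$ with unit weights. Join each leaf of $T_h$ to each vertex of $Q_h$ with weight $2/N$. Join each vertex of $T_h$ to each vertex of the other clique with weight $\rho/N$. Fix $\rho$ and $r$, and let $N\to\infty$.

Let $D$ be the Laplacian of the tree plus $2\operatorname{diag}(1_{\rm leaves})$. The positive vector $\phi=2^{-\text{depth}/2}$ satisfies $D\phi\ge(3-2\sqrt2)\phi$ entrywise. By Perron–Frobenius, all eigenvalues of $D$ exceed $1/6$. Up to $o(1)$ in operator norm, $L_{C_h}=L_{Q_h}\oplus D$ and $L_{\partial C_h}=\rho\operatorname{diag}(1_{T_1\cup T_2})$. So for $\rho<1/(6\kappa)$ and large $N$, both sets are $\kappa$-separated.

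The second eigenvalue of $L$ tends to zero, and the third stays above $1/6$. The second eigenvector $f$, with norm $\sqrt{2N}$ and a suitable sign, therefore has means tending to $1$ on $Q_1$ and $-1$ on $Q_2$. The eigenvalue equation on $T_1$ involves the cliques only through these means. In the limit it reads

$$(D+\rho I)\,\frac{f+1}2=2\cdot1_{\rm leaves}.$$

So $(f+1)/2$ is the probability that a continuous-time walk on the tree, killed at rate $\rho$, exits through a leaf, which it does at rate 2. From the root this probability is at most $(3/(3+\rho))^r$, which is below $1/2$ for large $r$.

Thus $f$ is negative at the root of $T_1$ and, by the same argument, positive at the root of $T_2$. Both sets contain vertices of both signs, so no threshold separates them. □

## 5. Conclusions

The count of unfused pairs that motivates the clusterpath is, up to a factor of 2, the trace of a stiffness matrix. Constraining the largest eigenvalue of that matrix gives a convex problem whose clusters form a stable tree for all nonnegative weights. The tree contains every set whose gap exceeds its boundary norm, and just below this threshold it is NP-hard to decide whether such a set exists.

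These results concern the new penalty and say nothing about splits in the sum-of-norms path. The algorithm uses the ellipsoid method, and we have not implemented it, so a practical solver remains to be found. Finally, by (3) the boundary norm is sensitive to a single vertex with heavy ties to both sides. It would be useful to have a variant that discards a few such vertices and still returns a tree.
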